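# Periodic Bandits Without Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodic EXP4, due to Oh, Meetoo Appavoo and Gilbert, is an efficient adversarial bandit algorithm that competes with repeating patterns of arms. For $K$ arms, $T$ time steps and a set $F$ of partitions of time into at most $P$ classes, its periodic regret is $O\big(\sqrt{PKT\log K+KT\log|F|}\big)$. The known proof identifies the algorithm with EXP4 on exponentially many experts. It then invokes the analysis of EXP4, which expands the exponential to second order and bounds the second moments of the reward estimates.

In this paper, we prove the bound without any of these steps. A one-line calculation shows that the logarithm of the algorithm's normalizing constant never grows by more than a fixed multiple of the reward just collected. Summing over time gives regret at most $2\sqrt{PKT\ln K+KT\ln|F|}$ against adaptive adversaries. The only analytic fact used is $1+z\le e^z$.

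## 1 Introduction

In the *multi-armed bandit* problem, a player repeatedly picks one of $K$ options, or "arms", and sees the reward of that arm alone. Even if an adversary sets the rewards, the EXP3 algorithm [2] earns nearly as much as the best single arm. The shortfall is called the "regret".

A single arm can be a poor benchmark. Consider a phone choosing between two wireless networks, one that is fast only by day and one that is fast only by night. Either fixed choice wastes half of the time, while a daily schedule wastes none. With this application in mind, Oh, Meetoo Appavoo and Gilbert [10] defined *periodic regret*, which compares the player with the best schedule of an unknown period. Their main theorem states that an efficient algorithm, Periodic EXP4, has periodic regret $O\big(\sqrt{PKT\log K+KT\log|F|}\big)$.

The difficulty in such a theorem is that the algorithm divides each observed reward by the probability of the chosen arm. An unlikely arm can therefore cause a large update. The usual remedy is to approximate the update to second order and show that the error is small on average.

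### 1.1 Contributions

Our goal is a simpler proof of the main theorem of [10]. We show that no error term is needed.

Periodic EXP4 adds the same amount $\eta$ to the probability of every arm, and it also uses $\eta$ as its learning rate. An arm played with probability $p$ thus holds a share of the weight proportional to $p-\eta$. A reward $x$ increases the weight of that arm by a fraction of at most $\eta x/(p-\eta)$. The factor $p-\eta$ cancels, so the growth of the total weight is controlled by the reward alone, however unlikely the arm was.

This observation is Lemma 1, and the regret bound (Theorem 2) follows by summing it over time. The whole proof is in Section 4.2 and relies on no outside result.

For completeness, Section 5 also recovers the lower bounds of [10] by a short direct argument. That argument uses standard ideas and is independent of the upper bound.

## 2 Related work

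In this section, we review earlier analyses of EXP4 and identify what we take from them.

EXP3 and EXP4 are due to Auer, Cesa-Bianchi, Freund and Schapire [2]. Their proofs use $e^z\le1+z+(e-2)z^2$ for $z\le1$, and then bound the accumulated quadratic terms. The shortest proofs we know are the textbook ones, which estimate losses instead of rewards [3, 7, 12]. They analyze a different update, which needs no uniform exploration, but they still require a quadratic expansion and a second-moment bound. We keep the outline common to all of these proofs: telescope the logarithm of the total weight, as for Hedge [5], and use an unbiased estimate of the benchmark's reward.

The closest work is that of Audibert and Bubeck [1]. They sharpen the analysis of reward-based EXP3, with the uniform exploration paying for the second-order term. We therefore claim no novelty for that phenomenon or for our constant. They also study a logarithmic reward estimate, which amounts to using a power of $1/(1-u)$ as the update factor in place of $e^u$. We compare these two functions in the analysis and leave the update unchanged.

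Related devices appear for losses. Implicit exploration [6, 9] shifts the denominator of the estimate. Zhang et al. [13, Proposition A.4] use $e^{-z}\le1/(1+z)$ and retain a damped quadratic term. To our knowledge, the argument of Lemma 1, in which no quadratic term arises, has not appeared before.

The periodic setting, the algorithm and its efficient implementation are all from [10]. Competing with the best of several partitions is also discussed in [3, Section 4.2]. The lower bounds of [10] follow the block construction of Seldin and Lugosi [11]. Chase, Ito and Mehalel [4] have since proved a tight lower bound for general expert advice. Their advice adapts to the player, whereas the partitions here are fixed in advance.

## 3 Periodic Bandit Problem

In this section, we recall the setting of [10]. Write $[n]=\{1,\dots,n\}$. There are $K\ge2$ arms and $T$ time steps. At step $t$, the adversary chooses a reward vector $x(t)\in[0,1]^K$. It may randomize and use the entire past, but it does not see the player's current draw. The player draws an arm $a(t)$ and observes $x_{a(t)}(t)$.

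A *partition function* $f:[T]\to[P]$ gives each step a label. For example, $f(t)=(t\bmod\tau)+1$ describes period $\tau$. The player knows a nonempty set $F$ of partition functions. A *pattern* of $F$ is a sequence of arms $\pi=\theta\circ f$, where $f\in F$ and $\theta:f([T])\to[K]$ assigns an arm to each label. Let

$$G=\sum_{t=1}^T x_{a(t)}(t),\qquad G_\pi=\sum_{t=1}^T x_{\pi(t)}(t).$$

The *generalized periodic regret* is

$$R_F(T)=\max_\pi E[G_\pi]-E[G],$$

where the maximum is over all patterns of $F$. This is definition (2) of [10], with the choices of arms for the labels collected into $\theta$.

## 4 The Periodic EXP4 Algorithm

We first state the algorithm and its cost, then prove the regret bound, and finally compare the proof with earlier ones.

### 4.1 The Algorithm, Memory and Running Time

**Algorithm 1 (Periodic EXP4).** Fix $\gamma\in(0,1]$ and let $\eta=\gamma/K$. Set $b_i^{\ell,f}(1)=1$ for all $f\in F$, $\ell\in f([T])$ and $i\in[K]$. At each step $t$:

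1. For each arm $i$, compute
$$r_i(t)=\sum_{f\in F}b_i^{f(t),f}(t)\prod_{\ell\in f([T])\setminus\{f(t)\}}\ \sum_{j=1}^K b_j^{\ell,f}(t).$$
2. Draw $a(t)$ from the probabilities
$$p_i(t)=(1-\gamma)\frac{r_i(t)}{\sum_j r_j(t)}+\eta.$$
3. Let $u_t=\eta\,x_{a(t)}(t)/p_{a(t)}(t)$. For each $f\in F$, multiply $b_{a(t)}^{f(t),f}$ by $e^{u_t}$. All other weights stay the same.

As in [10], we store each sum $\sum_j b_j^{\ell,f}$ and, for each $f$, the product of these sums. Only one sum per partition changes in a step. The algorithm therefore stores $O(KP|F|)$ numbers and uses $O(K|F|)$ arithmetic operations per step.

**Remark on the pseudocode.** Periodic EXP4 is specified in [10] to play with the same distribution as the EXP4 algorithm of [2], and its regret bound is deduced from this. The pseudocode printed there departs from that specification in two places, and we follow the specification in both.

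- It omits the uniform exploration of EXP4 in step 2. The theorem is false without it (Appendix A.1).
- It takes the product in step 1 over the labels seen so far, which drops a factor $K$ for each unseen label. The optimized implementation in [10, Appendix A.2] includes these factors, as we do.

### 4.2 Regret of Periodic EXP4

We track the quantity

$$W_t=\sum_{f\in F}\ \prod_{\ell\in f([T])}\ \sum_{j=1}^K b_j^{\ell,f}(t).$$

In the term for $f$, step $t$ changes only the factor with $\ell=f(t)$. Expanding that factor gives

$$W_t=\sum_{i=1}^K r_i(t),\qquad W_{t+1}=W_t+r_{a(t)}(t)\,(e^{u_t}-1).\tag{1}$$

**Lemma 1.** *At every step of every run,*
$$(1-\gamma)\ln\frac{W_{t+1}}{W_t}\le\eta\,x_{a(t)}(t).$$

*Proof.* Write $p=p_{a(t)}(t)$, $x=x_{a(t)}(t)$ and $u=u_t\ge0$. By step 2, $(1-\gamma)\,r_{a(t)}(t)/W_t=p-\eta$. Hence

$$(1-\gamma)\ln\frac{W_{t+1}}{W_t}\ \le\ (p-\eta)(e^u-1)\ \le\ p(1-u)(e^u-1)\ \le\ pu\ =\ \eta x.$$

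The first inequality uses (1) and $\ln(1+z)\le z$. The second uses $pu=\eta x\le\eta$. The third uses $(1-u)e^u\le1$. ∎

We can now prove the main theorem of [10], with an explicit constant.

**Theorem 2.** *Let $L=P\ln K+\ln|F|$. Against any adaptive adversary, Periodic EXP4 satisfies $R_F(T)\le\gamma T+KL/\gamma$. In particular, with $\gamma=\min\{1,\sqrt{KL/T}\}$,*
$$R_F(T)\le2\sqrt{PKT\ln K+KT\ln|F|}.$$

*Proof.* Fix a pattern $\pi=\theta\circ f$. Keeping a single term in the expansion of $W_{T+1}$ gives

$$\ln W_{T+1}\ \ge\ \ln\prod_{\ell\in f([T])}b_{\theta(\ell)}^{\ell,f}(T+1)\ =\ \sum_{t=1}^T u_t\,\mathbf 1[a(t)=\pi(t)].$$

Given the past and $x(t)$, the $t$-th summand equals $\eta x_{\pi(t)}(t)/p_{\pi(t)}(t)$ with probability $p_{\pi(t)}(t)$, and is zero otherwise. Thus $E[\ln W_{T+1}]\ge\eta E[G_\pi]$. Also, $W_1\le|F|K^P=e^L$. Summing Lemma 1 over $t$ and taking expectations,

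$$\eta E[G]\ \ge\ (1-\gamma)\big(\eta E[G_\pi]-L\big).$$

Therefore

$$E[G_\pi]-E[G]\ \le\ \gamma E[G_\pi]+L/\eta\ \le\ \gamma T+KL/\gamma.$$

If $KL\le T$, the stated choice of $\gamma$ makes this $2\sqrt{KTL}$. Otherwise $R_F(T)\le T\le\sqrt{KTL}$. ∎

### 4.3 Comparison with Earlier Proofs

The table lists the steps in three routes to the regret bound. The loss-based route also requires changing the algorithm's update.

| Step | [10] with [2] | Loss-based EXP4 [3, 7] | Section 4.2 |
|---|---|---|---|
| Match the stored weights with those of all experts | yes | yes | no |
| Expand the exponential to second order | yes | yes | no |
| Bound the size of the estimates, to justify the expansion | yes | no | no |
| Bound the accumulated quadratic terms | yes | yes | no |
| Compare with a uniformly random expert | yes | no | no |
| Telescope, and use unbiasedness for the benchmark | yes | yes | yes |

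The saving in the first row is routine, since the older proofs could also be run directly on $W_t$. The substantial change is that the single chain of inequalities in Lemma 1 replaces the next four rows. It involves only the arm played, and it uses no probability.

The factor $K$ in the regret also has a simpler origin. In the earlier proofs, it comes from summing second moments over the arms. Here it arises because reserving probability $\eta$ for each of $K$ arms costs $\gamma=K\eta$ per step.

## 5 Lower Bounds

In this section, we recover the lower bounds of [10], first for one partition and then for a set of partitions. The proofs are in Appendices A.2 and A.3.

### 5.1 Lower Bound for One Partition

**Theorem 3.** *Let $f$ be a partition function in which every used label $\ell$ occurs $T_\ell\ge K/2$ times. For every algorithm, there is an oblivious adversary such that*
$$R_{\{f\}}(T)\ge\frac1{250}\sum_{\ell\in f([T])}\sqrt{KT_\ell}.$$

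This contains Theorem 2 of [10], which assumes $T_\ell\ge K/(4\ln\frac43)$.

### 5.2 Lower Bound for a Set of Partitions

**Corollary 4.** *Let $k=\min\{P,K\}\ge2$, $N\ge1$ and $T\ge K\max\{P,\log_kN\}$. There is a set $F$ of at most $N$ partition functions, each with at most $P$ labels, on which every algorithm has worst-case regret*
$$\Omega\Big(\sqrt{PKT+kT\tfrac{\log N}{\log k}}\Big).$$

For $K\le P$, this is within a factor $O(\sqrt{\log K})$ of Theorem 2, as in [10].

## 6 Conclusion

We have proved the regret bound for Periodic EXP4 from one deterministic inequality and one expectation. The uniform exploration already present in EXP4 is enough to bound each update by the reward that caused it, so second moments never enter.

The proof does not close the $\sqrt{\log K}$ gap between the upper and lower bounds. It would be interesting to know whether a similar cancellation simplifies the analysis of the polynomial potentials of [1], which remove this gap for a single partition.

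## A Appendix: Supplementary Proofs

Nothing in this appendix is used in the proof of Theorem 2.

### A.1 Necessity of the Exploration Term

It is folklore that reward-based updates need explicit exploration (see the discussion in [9]). We verify this here to justify the remark in Section 4.1.

**Proposition 5.** *Let $K=2$, and let $F$ consist of one constant function. Replace step 2 of Algorithm 1 by $p_i(t)=r_i(t)/\sum_jr_j(t)$. Then for every $\eta>0$, possibly depending on $T$, some fixed reward sequence causes regret $\Omega(T/\log T)$.*

*Proof.* There are two weights, and $p_i=b_i/(b_1+b_2)$. As long as all reward vectors have been $(1,0)$, we have $b_2=1$ and $p_1\ge1/2$. During that time, each pull of arm 1 raises $\ln b_1$ by an amount between $\eta$ and $2\eta$. Let $T$ be large and put $\eta_0=24(\ln T)/T$.

Suppose $\eta\le\eta_0$, and use the rewards $(1,0)$ throughout. During the first $\lfloor1/\eta_0\rfloor$ steps we have $\ln b_1\le2$, so arm 2 is played with probability at least $1/(1+e^2)$. The regret is $\Omega(T/\log T)$.

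Suppose $\eta>\eta_0$. Use $(1,0)$ for the first $n=\lfloor T/3\rfloor$ steps and $(0,1)$ afterwards. The number of pulls of arm 1 in the first phase stochastically dominates a $\mathrm{Binomial}(n,1/2)$ variable. By Chebyshev's inequality, it is at least $T/8$ with probability $1-O(1/T)$. In that event, $b_1\ge T^3$ at the end of the phase.

In the second phase, the weights do not change until arm 2 is pulled. Given $b_1\ge T^3$, the probability that this ever happens is at most $T\cdot T^{-3}$. Hence $E[G]\le n+O(1)$, while arm 2 earns $T-n$. The regret is at least $T/3-O(1)$. ∎

### A.2 Proof of Theorem 3

We use the biased-coin instance of [2] on each label, as in [10, 11]. We change measure on the event that the good arm is rarely pulled, in the manner of [8].

Let $\delta_\ell=\sqrt{K/(3T_\ell)}<1$. Each $\theta:f([T])\to[K]$ defines an oblivious adversary with independent Bernoulli rewards. At a step with label $\ell$, arm $\theta(\ell)$ has mean $(1+\delta_\ell)/2$, and all other arms have mean $1/2$. Let $N_{\ell,i}$ count the pulls of arm $i$ at steps with label $\ell$. The regret against this adversary is

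$$\sum_\ell\frac{\delta_\ell}2\,E\big[T_\ell-N_{\ell,\theta(\ell)}\big].\tag{2}$$

It suffices to bound the average of (2) over a uniformly random $\theta$. The observations have the same law if each pair $(\ell,i)$ has its own stack of independent coins, and each pull reveals the next coin of that stack. We use this description below.

Fix a label $\ell$ and the values of $\theta$ on all other labels. Write $n=T_\ell$, $\delta=\delta_\ell$ and $m=\lfloor3n/(2K)\rfloor$. Let $Q_i$ be the law of the game when $\theta(\ell)=i$, and let $Q_0$ be its law when all coins of label $\ell$ are fair. Let $A_i$ be the event $N_{\ell,i}\le m$. Since $\sum_iN_{\ell,i}=n$, at most $2K/3$ of these events fail in any run. Thus

$$\frac1K\sum_{i=1}^KQ_0(A_i)\ge\frac13.$$

The event $A_i$ fails exactly when the algorithm asks for coin $m+1$ of stack $(\ell,i)$. It is therefore determined by the first $m$ coins of that stack, the other stacks and the algorithm's own randomness. On these variables, the likelihood ratio $Z=dQ_0/dQ_i$ is a product of $m$ independent factors. Under $Q_i$, each factor equals $1/(1\pm\delta)$ with probability $(1\pm\delta)/2$. Since $m\delta^2\le1/2$,

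$$E_{Q_i}[Z^2]=(1-\delta^2)^{-m}\le(1-m\delta^2)^{-1}\le2.$$

By Cauchy–Schwarz, $Q_0(A_i)^2=E_{Q_i}[Z\mathbf 1_{A_i}]^2\le2Q_i(A_i)$. Averaging over $i$ and using convexity of the square gives $\frac1K\sum_iQ_i(A_i)\ge\frac1{18}$.

On $A_i$ we have $n-N_{\ell,i}\ge n/4$, because $K\ge2$. The average contribution of label $\ell$ to (2) is therefore at least

$$\frac\delta2\cdot\frac n4\cdot\frac1{18}=\frac{\sqrt{Kn}}{144\sqrt3}\ge\frac{\sqrt{Kn}}{250}.$$

Summing over the labels shows that some $\theta$ attains the claimed bound. ∎

### A.3 Proof of Corollary 4

For an integer $1\le s\le T/K$, let $g_s$ partition $[T]$ into $s$ blocks, each of size at least $\lfloor T/s\rfloor\ge\max\{K,T/(2s)\}$. Put $M=\lfloor\log_kN\rfloor$.

If $kM\le PK$, take $F=\{g_P\}$. Theorem 3 gives regret at least $\sqrt{PKT/2}/250$.

Otherwise, take $F=\{h\circ g_M\mid h:[M]\to[k]\}$. This set has at most $k^M\le N$ members, each with at most $k\le P$ labels. Every assignment of the first $k$ arms to the blocks of $g_M$ is a pattern of $F$. Give all remaining arms reward zero. We may assume that the algorithm never plays them, since it does at least as well by playing arm 1 and ignoring the outcome. Theorem 3, applied to $g_M$ with $k$ arms, gives regret at least $\sqrt{kMT/2}/250$.

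In both cases the regret is $\Omega\big(\sqrt{T\max\{PK,kM\}}\big)$. The corollary follows because

$$PK+k\log_kN\le PK+kM+k\le3\max\{PK,kM\}.\qquad∎$$
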